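# Sharp Reduction Theorems for Hartley Proper Efficiency in Nonconvex Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Kim and Sach characterized Hartley proper efficiency in Euclidean spaces by the exactness of a penalized weighted sum. We give the sharp quantitative form of their theorem. For every nonzero closed convex pointed cone in a normed space of finite dimension $s\ge2$, there is a strictly positive unit weight, independent of the problem, for which the least penalty parameter $m$ and the infimum $h$ of the Hartley constants satisfy $m\le h\le sm+s-1$. As a bound valid for all cones, this is best possible for every norm. With $4(s+1)$ weights the factor $s$ drops to order $\sqrt s$, and no polynomial number of weights gives a smaller order for all cones. We also prove that the characterization remains true in a Banach space if and only if the ordering cone has a weakly compact base.

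**Key words:** Centroid, Exact penalty, Hartley constant, Proper efficiency, Vector optimization, Weakly compact base

## 1. Introduction

Geoffrion [9] called an efficient point proper when the trade-offs between the criteria at this point are bounded, and Hartley [13] carried the definition over to general ordering cones. Huang and Yang [14] described Geoffrion's notion, without convexity, by an exact penalty property. Lee, Kim and Sach [18, Theorem 2.1] did the same for Hartley's notion and any closed convex pointed cone in $\mathbb R^s$. They showed that a point is properly efficient if and only if it minimizes a strictly positive weighted sum plus a multiple of a distance penalty. Their sufficiency proof passes through Benson proper efficiency and gives no bound on the trade-offs. For polyhedral cones they do keep track of a constant [18, Theorem 2.4], using one scalar problem for each inequality defining the cone.

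Related work runs in two directions. For general cones, Ha [12] expressed Hartley proper efficiency in normed spaces through a dilation of the cone, in general nonconvex. Norm and sublinear scalarizations of various proper efficiencies were obtained by Borwein and Zhuang [4], Zaffaroni [21], Kasimbeyli [17], García-Castaño, Melguizo-Padial and Parzanese [8], and Günther, Khazayel, Strugariu and Tammer [11], typically under base or separation assumptions. For the nonnegative orthant, bounds on the trade-offs are studied in [9, 16, 20]. In particular, Geoffrion's argument shows that a minimizer of the plain sum of $s$ criteria has trade-offs at most $s-1$. We know of no earlier estimate of the Hartley constant by a penalty parameter that is uniform over all cones.

The purpose of this paper is to determine how much the scalar problem of [18] says about the Hartley constant. Section 2 computes, in any normed space of dimension at least two, the largest Hartley constant compatible with a given weight and a given penalty parameter. Section 3 contains the main result, Theorem 3.1. In dimension $s$, every cone has a weight for which the least penalty parameter $m$ and the infimum $h$ of the Hartley constants satisfy
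$$1+m\le 1+h\le s(1+m)$$
in every problem, and no smaller upper bound holds for all cones. Section 4 estimates what is gained by using several weights. Section 5 shows that the theorem of [18] extends to a Banach space exactly when the cone has a weakly compact base. No convexity or continuity of the problem is assumed.

## 2. Reduction Theorems for a Fixed Weight

Throughout, $Y$ is a real normed space with $\dim Y\ge2$, and an *ordering cone* is a closed convex pointed cone $D\ne\{0\}$ in $Y$. Let $S$ be the unit sphere of the dual space $Y^*$, and put
$$D^+=\{\zeta\in Y^*:\zeta(d)\ge0\ \ \forall d\in D\},\qquad D^{+i}=\{\zeta\in Y^*:\zeta(d)>0\ \ \forall d\in D\setminus\{0\}\},$$
$$C=\{\theta\in D^+:\|\theta\|\le1\},\qquad p(y)=\inf_{d\in D}\|y+d\|.$$
Elements of $D^+\cap S$ are called *weights*, and elements of $D^{+i}$ are called strictly positive.

The function $p$ is continuous and sublinear, and it vanishes exactly on $-D$. The linear functionals that it dominates are those of $C$. Hence, by the Hahn–Banach theorem,
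$$p(y)=\max_{\theta\in C}\theta(y).\tag{2.1}$$
Since $D$ is pointed, it follows that $D^+$ separates the points of $Y$.

For a nonempty set $Q$ and a map $f:Q\to Y$, let (P) be the problem
$$\text{minimize } f(x)\quad\text{subject to } x\in Q.$$
Fix $x_0\in Q$ and write $A=f(Q)-f(x_0)$. All notions below depend only on $A$. Every subset of $Y$ containing $0$ arises in this way, so we describe examples by giving $A$.

The point $x_0$ is *efficient* if $A\cap(-D)=\{0\}$. A number $M>0$ is a *Hartley constant* at $x_0$ if $x_0$ is efficient and, whenever $y\in A$ and a weight $\eta$ satisfy $\eta(y)<0$, some weight $\theta$ satisfies $\theta(y)>0$ and $-\eta(y)\le M\theta(y)$. Let $h$ be the infimum of the Hartley constants, with $\inf\emptyset=+\infty$. The point $x_0$ is *Hartley properly efficient* if $h<+\infty$.

For a weight $\zeta$ and $M\ge0$, the scalar condition of [18] is
$$\zeta(y)+Mp(y)\ge0\quad\text{for all }y\in A.\tag{2.2}$$
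It says that $x_0$ minimizes $\zeta(f(\cdot))+Mp(f(\cdot)-f(x_0))$ on $Q$. Let $m(\zeta)$ be the least $M\ge0$ satisfying (2.2), or $+\infty$ if there is none.

We begin with Ha's description of Hartley proper efficiency (see [12] and [8, Theorem 3.5(iv)]). A proof is included because we need the constant.

**LEMMA 2.1.** *A number $M>0$ is a Hartley constant at $x_0$ if and only if*
$$p(-y)\le Mp(y)\quad\text{for all }y\in A.\tag{2.3}$$
*Consequently $h=\sup\{m(\zeta):\zeta\in D^+\cap S\}$.*

*Proof.* When the maximum in (2.1) is positive, it is attained at a weight. If $M$ is a Hartley constant and $p(-y)>0$, we obtain (2.3) by applying the definition to a weight $\eta$ with $-\eta(y)=p(-y)$.

Conversely, assume (2.3). If $y\in A\cap(-D)$, then $p(-y)=0$, so $y\in D\cap(-D)=\{0\}$. Thus $x_0$ is efficient. If $y\in A$ and $\eta(y)<0$ for a weight $\eta$, then $0<-\eta(y)\le Mp(y)$, and a weight $\theta$ with $\theta(y)=p(y)$ is as required.

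Finally, by (2.1), condition (2.3) holds if and only if (2.2) holds for all weights. □

Thus $m(\zeta)\le h$, which is the necessity part of [18, Theorem 2.1]. To study the converse, let $\Phi(\zeta,M)$ be the supremum of $h$ over all problems (P) and all points $x_0$ satisfying (2.2).

**THEOREM 2.1.** *For every weight $\zeta$ and every $M\ge0$,*
$$\Phi(\zeta,M)=\sup_{\eta\in C}\ \inf\{tM+\|t\zeta-\eta\|:\ t\ge0,\ t\zeta-\eta\in D^+\}.\tag{2.4}$$

*Proof.* Denote the infimum in (2.4) by $\varphi(\eta)$.

(i) *Upper estimate.* Let (2.2) hold, and let $\theta=t\zeta-\eta\in D^+$ with $t\ge0$. For $y\in A$,
$$-\eta(y)=-t\zeta(y)+\theta(y)\le(tM+\|\theta\|)\,p(y).$$
By (2.1) and Lemma 2.1, $h\le\sup_C\varphi$.

(ii) *Lower estimate.* If $\zeta(d)=0$ for some $d\in D\setminus\{0\}$, then $A=\{0,-d\}$ satisfies (2.2) and has $h=+\infty$. We may therefore assume $\zeta\in D^{+i}$.

Take $\eta\in C$ and $0<r<\varphi(\eta)$. Then $\eta$ does not belong to the convex set
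$$E=\{t\zeta-\theta:\ t\ge0,\ \theta\in D^+,\ tM+\|\theta\|\le r\}.$$
This set contains $0$ and is weak\* closed. Indeed, it is weak\* compact if $M>0$, and it is the sum of a closed ray and a weak\* compact set if $M=0$. By strict separation and rescaling, there is $y\in Y$ with
$$-\eta(y)>r\ge-\xi(y)\quad\text{for all }\xi\in E.$$
The first inequality gives $p(-y)>r$. The elements of $E$ with $t=0$ give $p(y)\le1$, and those with $\theta=0$ give $-\zeta(y)\le M$.

Choose $v\ne0$ with $\zeta(v)=0$. Since $\zeta$ is strictly positive, $v\notin D\cup(-D)$, so $p(v)>0$ and $p(-v)>0$. Hence $p(y+\tau v)\to+\infty$ as $|\tau|\to\infty$. Therefore $y$ is a convex combination of two points of the line $y+\mathbb Rv$ at which $p=1$. By convexity, one of them, say $y'$, satisfies $p(-y')\ge p(-y)>r$. Also
$$\zeta(y')+Mp(y')=\zeta(y)+M\ge0.$$
So $A=\{0,y'\}$ satisfies (2.2) and has $h>r$. □

For a weight $\zeta$ define
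$$\kappa(\zeta)=\inf\{t\ge0:\ t\zeta-C\subset D^+\}=\inf\{t\ge0:\ p(d)\le t\zeta(d)\ \ \forall d\in D\}.$$
The two expressions agree by (2.1).

**COROLLARY 2.1.** *For every weight $\zeta$ and every $M\ge0$,*
$$\kappa(\zeta)(1+M)-1\le\Phi(\zeta,M)\le\kappa(\zeta)(1+M)+1.$$

*Proof.* For $\eta\in C$, the admissible values of $t$ in (2.4) form a closed half-line or the empty set. The supremum over $\eta$ of their infima is $\kappa(\zeta)$. Now use $t-1\le\|t\zeta-\eta\|\le t+1$. □

**COROLLARY 2.2.** *For a weight $\zeta$, conditions (a)–(c) are equivalent.*

(a) $\kappa(\zeta)<+\infty$.

(b) *In every problem, $x_0$ is Hartley properly efficient if and only if $m(\zeta)<+\infty$.*

(c) *For $A=\ker\zeta$ one has $h<+\infty$.*

*Proof.* Lemma 2.1 and Corollary 2.1 give (a) ⇒ (b). Since $m(\zeta)=0$ for $A=\ker\zeta$, (b) implies (c).

Assume (c), and choose $e\in Y$ with $\zeta(e)=1$. For $d\in D$, the point $y=\zeta(d)e-d$ lies in $\ker\zeta$, and $p(y)\le\zeta(d)\|e\|$. Hence
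$$p(d)\le p(-y)+\zeta(d)\|e\|\le(1+h)\|e\|\,\zeta(d),$$
which gives (a). □

## 3. An Optimal Weight for an Arbitrary Cone in Finite Dimensions

In this section and the next, $\dim Y=s<\infty$.

The choice of the weight matters. For the Euclidean orthant, $\kappa(\zeta)=1/\min_i\zeta_i$, so $\Phi(\zeta,M)$ is unbounded as $\zeta$ ranges over the strictly positive weights. For a general cone there is no evident analogue of equal weights. We obtain one by projecting $C$ so that the origin becomes the centroid of the projection. Topological arguments of this kind are classical for centroids of sections; see Grünbaum [10].

A *convex body* is a compact convex set with nonempty interior. We use Minkowski's theorem [3, No. 34]: if a convex body $L\subset\mathbb R^k$ has centroid $0$, then $-L\subset kL$.

**LEMMA 3.1.** *Let $G$ be a convex body in Euclidean space $\mathbb R^s$, $s\ge2$, and let $P_u$ denote the orthogonal projection onto $u^\perp$. There is a unit vector $u$ such that the $(s-1)$-dimensional body $P_uG$ has centroid $0$.*

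*Proof.* Let $v(u)\in u^\perp$ be the centroid of $P_uG$. It is also the centroid of the $s$-dimensional body $P_uG+[-u,u]$, which depends continuously on $u$ in the Hausdorff metric. So $v$ is continuous. Clearly $v(-u)=v(u)$.

Suppose that $v$ has no zero, and put $g=v/|v|$. The maps
$$u\mapsto(\cos t)\,u+(\sin t)\,g(u),\qquad 0\le t\le\pi/2,$$
form a homotopy of self-maps of the sphere. Hence $\deg g=1$.

If $s$ is odd, the antipodal map has degree $-1$, and $g(-u)=g(u)$ gives $\deg g=0$. If $s$ is even, $g$ factors through the double covering of the orientable manifold $\mathbb{RP}^{s-1}$, so $\deg g$ is even. Both cases are contradictory. □

For the lower estimates we need special bases of $Y^*$. Fix a unit vector $e\in Y$ and $0<\varepsilon<1$. The cone $\{a\in Y^*:a(e)>(1-\varepsilon)\|a\|\}$ is open and nonempty, so it contains a basis $a_1,\dots,a_s$ of unit functionals. Writing $a_\pi=\sum_l\pi_la_l$, we have
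$$(1-\varepsilon)\sum_l\pi_l\le\|a_\pi\|\le\sum_l\pi_l,\qquad\pi\in\mathbb R^s_+.\tag{3.1}$$

**THEOREM 3.1.** *Let $Y$ be a normed space of finite dimension $s\ge2$.*

1. *For every ordering cone $D$ there is a strictly positive weight $\zeta_*$, depending only on $D$ and the norm, such that for every problem* (P) *and every $x_0\in Q$,*
$$m(\zeta_*)\le h\le s\,m(\zeta_*)+s-1.\tag{3.2}$$

2. *For every $M\ge0$,*
$$\sup_D\ \inf_{\zeta\in D^+\cap S}\Phi(\zeta,M)=sM+s-1,$$
*where $D$ runs over the ordering cones of $Y$. If $Y=\mathbb R^s$ with the maximum norm, the supremum is attained at $D=\mathbb R^s_+$.*

*Proof.* (i) *Construction of the weight.* Since $D^+$ separates points, it spans $Y^*$. So $C$ is a convex body. Every interior point of $C$ is strictly positive, because a functional vanishing at some $d\in D\setminus\{0\}$ has arbitrarily small perturbations outside $D^+$.

Give $Y^*$ an auxiliary inner product, and take $u$ from Lemma 3.1 with $G=C$. The centroid $0$ lies in the relative interior of $P_uC$, which equals $P_u(\operatorname{int}C)$. So the line $\mathbb Ru$ contains an interior point $c$ of $C$. This point is strictly positive and hence nonzero. Put $\zeta_*=c/\|c\|$, where the norm is the original dual norm.

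(ii) *Proof of* (3.2). Let $\eta\in C$. By Minkowski's theorem in dimension $s-1$, there is $\theta\in C$ with $-P_u\eta=(s-1)P_u\theta$. Thus
$$\eta+(s-1)\theta=t\zeta_*$$
for some real $t$. Evaluation at a nonzero element of $D$ gives $t\ge0$, and taking norms gives $t\le s$. Moreover, $t\zeta_*-\eta=(s-1)\theta$ belongs to $D^+$ and has norm at most $s-1$. By Theorem 2.1,
$$\Phi(\zeta_*,M)\le sM+s-1\quad\text{for all }M\ge0.$$
Together with Lemma 2.1, this proves (3.2).

(iii) *Optimality.* Take a basis satisfying (3.1), and let $D=\{y:a_l(y)\ge0\ \forall l\}$. Then $D^+=\{a_\pi:\pi\in\mathbb R^s_+\}$.

If $\zeta=a_\pi$ is a weight, (3.1) shows that $\pi_l\le1/((1-\varepsilon)s)$ for some $l$. We have $a_l\in C$, and $t\zeta-a_l\in D^+$ forces $t\pi_l\ge1$. Therefore $\kappa(\zeta)\ge(1-\varepsilon)s$. By Corollary 2.1,
$$\Phi(\zeta,M)\ge(1-\varepsilon)s(1+M)-1$$
for every weight $\zeta$. Let $\varepsilon\to0$. For the maximum norm, the coordinate functionals satisfy (3.1) with $\varepsilon=0$. □

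**COROLLARY 3.1.** *At every minimizer of $\zeta_*\circ f$ on $Q$, the number $s-1$ is a Hartley constant. In particular, if $f(Q)$ is compact, some point has Hartley constant $s-1$, whatever the cone and the norm. The last assertion is false with any smaller number in place of $s-1$.*

*Proof.* At such a minimizer $m(\zeta_*)=0$, so (3.2) and Lemma 2.1 apply.

For the last claim take the maximum norm and $D=\mathbb R^s_+$, so that $p(y)=\max(0,y_1,\dots,y_s)$. Let $f(Q)$ consist of the cyclic shifts of $(0,1,\dots,s-1)$. Adding $1$ modulo $s$ to all coordinates of one shift produces another. The difference $y$ has one coordinate equal to $1-s$ and all others equal to $1$. Hence $p(-y)/p(y)=s-1$, and $h\ge s-1$ at every point. □

**REMARK 3.1.** For the orthant with the maximum norm, (2.3) is Geoffrion's condition. So Corollary 3.1 extends his bound $s-1$ to all cones and norms without loss.

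**REMARK 3.2.** Let $x_0$ be efficient and put
$$V(z)=\inf\{\zeta(f(x)):x\in Q,\ f(x)-f(x_0)\in z-D\}.$$
Since $p(y)=\inf\{\|z\|:y\in z-D\}$, condition (2.2) is equivalent to $V(z)\ge V(0)-M\|z\|$ for all $z$; compare [18, Lemma 2.1]. Thus $m(\zeta)$ is the best constant in the stability property of [18, Theorem 2.3(1)], and (3.2) is also a sharp quantitative form of that result.

## 4. Estimates of the Hartley Constant by Several Weights

For a nonempty finite set $Z$ of weights, put $m(Z)=\max_{\zeta\in Z}m(\zeta)$, so that $m(Z)\le h$. Let $\Lambda(Z)$ be the infimum of the numbers $\Lambda\ge1$ such that
$$1+h\le\Lambda\,(1+m(Z))$$
for all problems and all points. The best factor that $N$ weights guarantee for all cones is
$$\Lambda_N(Y)=\sup_D\ \inf_{|Z|\le N}\Lambda(Z).$$
Theorem 3.1 shows that $\Lambda_1(Y)=s$.

Our upper estimate rests on the following result of Barvinok [1, Lemma 3.1 and (3.2.1)]. He derived it from John's theorem and the sparsification theorem of [2].

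**LEMMA 4.1** [1]. *Let $G\subset\mathbb R^s$ be nonempty and compact, let $k\ge1$ be an integer, and let $n=\binom{s+k}{k}$. There is a set $X\subset G$ of at most $4n$ points such that*
$$\max_G|g|\le3\sqrt n\,\max_X|g|$$
*for every polynomial $g$ of degree at most $k$.*

The polytope approximations deduced from this lemma in [1] depend on the asymmetry of the body about the origin. For $C$ this asymmetry is infinite. In our setting the penalty term removes the difficulty.

**THEOREM 4.1.** *If $k\ge1$ is an integer and $n=\binom{s+k}k$, then $\Lambda_{4n}(Y)\le(9n)^{1/(2k)}$.*

*Proof.* Given $D$, apply Lemma 4.1 to $C$. The case of linear $g$ shows that $X\neq\{0\}$. Put $Z=\{\eta/\|\eta\|:\eta\in X,\ \eta\ne0\}$.

Suppose that $M=m(Z)<+\infty$, and let $y\in A$. By (2.1), the affine function $w(\eta)=p(y)-\eta(y)$ is nonnegative on $C$, and its maximum there is $p(y)+p(-y)$. By (2.2), $w\le(1+M)p(y)$ on $X$. Taking $g=w^k$ in Lemma 4.1 gives
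$$p(y)+p(-y)\le(9n)^{1/(2k)}(1+M)\,p(y).$$
The conclusion follows from Lemma 2.1. □

Lower estimates come from set systems with small intersections.

**LEMMA 4.2.** *Let $T_1,\dots,T_L$ be subsets of $\{1,\dots,s\}$, each with $n\ge1$ elements. Suppose that $\delta\ge2n/s$ and $|T_i\cap T_j|\le\delta n$ for $i\ne j$. Then, for every $N\ge 1$,*
$$\Lambda_N(Y)\ge\frac1{2(\delta+N/L)}.$$

*Proof.* Take a basis satisfying (3.1) with $\varepsilon=1/2$. For $\pi\in\mathbb R^s$ write $\pi(T)=\sum_{l\in T}\pi_l$.

Let $u^i$ be the uniform probability vector on $T_i$. Let $\bar u$ be the uniform probability vector on $\{1,\dots,s\}$, and put $w^l=(1-1/s)\bar u+e^l/s$, where $e^l$ is the $l$th coordinate vector. The probability vectors $w^1,\dots,w^s$ span $\mathbb R^s$, and their coordinates are at most $2/s$.

Let $\Pi$ be the convex hull of all the $u^i$ and $w^l$, and define
$$D=\{y:a_\pi(y)\ge0\ \ \forall\pi\in\Pi\}.$$
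This cone is pointed because $\Pi$ spans $\mathbb R^s$. It is nonzero because it contains $\{y:a_l(y)\ge0\ \forall l\}$. By Farkas' lemma, $D^+=\{\lambda a_\pi:\lambda\ge0,\ \pi\in\Pi\}$.

Let $Z$ consist of at most $N$ weights $\lambda_ja_{\pi^j}$, with $\pi^j\in\Pi$. Write each $\pi^j$ as a convex combination of the $u^i$ and $w^l$, and let $\alpha_{ji}$ be the coefficient of $u^i$. Since $\sum_{i,j}\alpha_{ji}\le N$, some index $i$ satisfies $\alpha_{ji}\le N/L$ for all $j$. Every other vector in these combinations gives $T_i$ mass at most $\delta$. Hence
$$\pi^j(T_i)\le\gamma:=\delta+N/L\quad\text{for all }j.$$

Define $y\in Y$ by $a_l(y)=\gamma-1$ for $l\in T_i$ and $a_l(y)=\gamma$ otherwise. Then $a_\pi(y)=\gamma-\pi(T_i)$ for $\pi\in\Pi$. In particular, $m(Z)=0$ for $A=\{0,y\}$.

By (3.1), every element of $C$ has the form $\lambda a_\pi$ with $\pi\in\Pi$ and $0\le\lambda\le2$. So $p(y)\le2\gamma$. Since $a_{u^i}\in C$, we also have $p(-y)\ge1-\gamma$. Lemma 2.1 gives $h\ge(1-\gamma)/(2\gamma)$, whence $\Lambda(Z)\ge1+h\ge1/(2\gamma)$. □

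We apply the lemma to two standard families: graphs of polynomials over a finite field, as used for instance by DeVore [6], and codes obtained by the greedy argument of Gilbert and Varshamov.

**THEOREM 4.2.**

1. *If $k\ge1$ is an integer and $N\le s^k$, then $\Lambda_N(Y)\ge\sqrt s/(20k)$.*
2. *If $\Lambda_N(Y)\le\Lambda<+\infty$, then $N\ge(7\Lambda)^{-1}\exp\big(s/(294\Lambda^2)\big)$.*

*Proof.* 1. Since $\Lambda_N(Y)\ge1$, we may assume $\sqrt s>20k$. By Bertrand's postulate there is a prime $q$ with $\sqrt s/2<q\le\sqrt s$. Put $r=4k$. Then $r<q$ and $N\le(4q^2)^k\le q^r$.

Regard $\mathbb F_q^2$ as a subset of $\{1,\dots,s\}$. The graphs of the $q^{r+1}$ polynomials of degree at most $r$ have $q$ points each, and any two share at most $r$ points. Lemma 4.2 applies with $\delta=r/q\ge2q/s$ and yields
$$\Lambda_N(Y)\ge\frac q{2(r+1)}\ge\frac{\sqrt s}{20k}.$$

2. Let $b=\lfloor6\Lambda\rfloor+1$, so that $7\le b\le7\Lambda$. If $b>s$, the asserted bound is less than $1$. Otherwise put $n=\lfloor s/b\rfloor\ge s/(2b)$.

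Choose a maximal family of words in $\{1,\dots,b\}^n$ any two of which agree in fewer than $2n/b$ places. By Chernoff's inequality, the proportion of words agreeing with a given word in at least $2n/b$ places is at most $e^{-n/(3b)}$. By maximality, the family therefore has $L\ge e^{n/(3b)}$ members.

The graphs of these words are $n$-element subsets of a set with $nb\le s$ elements. So Lemma 4.2 applies with $\delta=2/b$. If $N\le L/b$, it gives $\Lambda_N(Y)\ge b/6>\Lambda$, a contradiction. Hence $N>L/b\ge b^{-1}e^{s/(6b^2)}$, and it remains to use $b\le7\Lambda$. □

**COROLLARY 4.1.** *If $k$ is an integer and $4(s+1)\le N\le s^k$, then*
$$\frac{\sqrt s}{20k}\le\Lambda_N(Y)\le3\sqrt{s+1}.$$
*To obtain a factor independent of $s$ for all cones, exponentially many weights are necessary, and $4^{s+1}$ weights give a factor less than $4$.*

*Proof.* Combine Theorem 4.2 with Theorem 4.1 for the degrees $1$ and $s$. In the second case $n\le4^s$ and $(9n)^{1/(2s)}\le2\cdot3^{1/s}<4$. □

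**REMARK 4.1.** We have not determined the order of $\Lambda_N(Y)$ in the range $1<N<4(s+1)$.

## 5. Validity of the Reduction Theorem in Banach Spaces

Corollary 2.2 tells which individual weights characterize Hartley proper efficiency. We now ask when every strictly positive weight does so, as in [18, Theorem 2.1].

We say that $D$ has a *weakly compact base* if $\{d\in D:\zeta_0(d)=1\}$ is weakly compact for some $\zeta_0\in D^{+i}$. This is a customary hypothesis in the subject, and its sufficiency below is easy. The substance of the next theorem is its necessity, for which $D$ is not assumed to be normal or to have a bounded base. Related questions on bounded and unbounded bases are studied by Casini and Miglierina [5], and related constructions of functionals that do not attain their supremum appear in Fonf and Lindenstrauss [7].

We use two classical facts about a Banach space $Y$.

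- The Krein–Šmulian theorem [19]: a subspace of $Y^*$ is weak\* closed if its intersection with the closed unit ball is weak\* closed.
- James' theorem [15]: a nonempty bounded closed convex subset of $Y$ is weakly compact if every element of $Y^*$ attains its supremum on it.

**THEOREM 5.1.** *For an ordering cone $D$ in a Banach space $Y$, conditions (a)–(d) are equivalent.*

(a) *In every problem, $x_0$ is Hartley properly efficient if and only if (2.2) holds for some strictly positive weight $\zeta$ and some $M>0$.*

(b) *$D^{+i}\ne\emptyset$, and in every problem each minimizer of $\zeta\circ f$ with $\zeta\in D^{+i}$ is Hartley properly efficient.*

(c) *$D^{+i}\ne\emptyset$, and $\kappa(\zeta)<+\infty$ for every strictly positive weight $\zeta$.*

(d) *$D$ has a weakly compact base.*

*Proof.* (d) ⇒ (a). The base is bounded, and a strictly positive weight $\zeta$ has a positive minimum on it. So there is $t$ with $p(d)\le\|d\|\le t\zeta(d)$ on $D$. Apply Corollary 2.2.

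(a) ⇒ (b). The case $A=\{0\}$ shows that $D^{+i}\ne\emptyset$. A minimizer of $\zeta\circ f$ satisfies (2.2) with the weight $\zeta/\|\zeta\|$.

(b) ⇒ (c). Take $A=\ker\zeta$ and apply Corollary 2.2.

(c) ⇒ (d). Fix a strictly positive weight $\zeta_0$, and put
$$K=\{d\in D:\zeta_0(d)=1\},\qquad\sigma(g)=\sup_{d\in K}g(d),\qquad W=\{g\in Y^*:\sigma(g)<+\infty\}.$$
The set $K$ is nonempty, closed and convex, and its elements have norm at least $1$.

*Step 1: $W$ is a weak\* dense subspace, and each $g\in W$ attains its supremum on $K$.*

Every $\eta\in D^+$ is bounded above on $K$ by $\kappa(\zeta_0)\|\eta\|$. Thus $D^+\subset W$. For $g\in W$, the functional $\eta=\sigma(g)\zeta_0-g$ belongs to $D^+$, so $-g=\eta-\sigma(g)\zeta_0\in W$. Hence the convex cone $W$ is a subspace. It is weak\* dense because $D^+$ separates points.

If $g$ did not attain its supremum on $K$, this $\eta$ would be strictly positive. By (c) we would have $t\eta-\zeta_0\in D^+$ for some $t>0$, that is, $\eta\ge1/t$ on $K$. But $\inf_K\eta=0$.

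*Step 2: there is $c>0$ such that $\sigma(g)\le c\|g\|$ for all $g\in W$.*

Suppose not. Then $W$ contains functionals $g$ of arbitrarily small norm with $\sigma(g)=1$. Starting from $u_0=0$ and any $d_0\in K$, we construct $u_n\in W$ and $d_n\in K$, $n\ge1$, such that
$$\sigma(u_n)=1-2^{-n},\qquad u_n(d_n)>1-2^{1-n},\qquad\|u_n-u_{n-1}\|\le4^{-n}/R_n,\tag{5.1}$$
where $R_n=\max_{j<n}\|d_j\|$.

Assume that the terms with indices below $n$ have been chosen. Put $t_0=1+\sigma(-u_{n-1})$. This number is finite by Step 1, and it is positive because $\sigma(-u_{n-1})\ge-\sigma(u_{n-1})>-1$. Choose $g\in W$ with $\sigma(g)=1$ and $t_0\|g\|\le4^{-n}/R_n$.

The function $t\mapsto\sigma(u_{n-1}+tg)$ is finite and convex on $\mathbb R$, hence continuous. Its value at $0$ is $1-2^{1-n}$. Its value at $t_0$ is at least $t_0-\sigma(-u_{n-1})=1$. So it equals $1-2^{-n}$ at some $t\in(0,t_0)$. Set $u_n=u_{n-1}+tg$, and choose $d_n$ as required in (5.1).

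The sequence $(u_n)$ converges in norm to some $u\in Y^*$, and
$$\|u-u_n\|\le4^{-n}/\|d_n\|\le4^{-n}.$$
For each fixed $d\in K$ and all large $n$,
$$u(d)\le1-2^{-n}+4^{-n}\|d\|<1.$$
On the other hand, $u(d_n)>1-2^{1-n}-4^{-n}$ for all $n\ge1$. Thus $\sigma(u)=1$, and this supremum is not attained. This contradicts Step 1.

*Step 3: $K$ is weakly compact.*

By Step 2, the intersection of $W$ with the closed unit ball equals
$$\{g\in Y^*:\|g\|\le1,\ g(d)\le c\ \ \forall d\in K\},$$
which is weak\* closed. The Krein–Šmulian theorem and Step 1 give $W=Y^*$. Step 2 now shows that $\|d\|\le c$ on $K$. By Step 1 and James' theorem, $K$ is weakly compact. □

**EXAMPLE 5.1.** Let $D$ be the nonnegative cone of $\ell^q$, $1\le q<\infty$. Then $p(d)=\|d\|$ on $D$, and $\kappa(\zeta)=1/\inf_l\zeta_l$.

If $q>1$, then $\kappa(\zeta)=+\infty$ for every weight, so no single weight characterizes Hartley proper efficiency. If $q=1$, exactly the weights bounded away from zero do so, and condition (a) of Theorem 5.1 still fails. By contrast, (a) holds for the cone $\{(z,t):\|z\|\le t\}$ in $\ell^2\times\mathbb R$.

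**EXAMPLE 5.2.** Corollary 2.2 also covers cones without a bounded base. Let $Y=\ell^1\times\mathbb R$ with the norm $\|z\|_1+|t|$, let $D=\{(z,t):\|z\|_2\le t\}$, and let $\zeta(z,t)=t$. For $(z,t)\in D$ we have $(-z,t)\in D$, so $p(z,t)\le2t$. Hence $\kappa(\zeta)\le2$, and Corollary 2.1 gives
$$m(\zeta)\le h\le2m(\zeta)+3$$
in every problem. However, each $\eta\in D^+$ is bounded by $2\eta(0,1)$ on the unbounded subset $\{(z,1):\|z\|_2\le1\}$ of $D$. So $D$ has no bounded base.
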